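# Linear Minimax Efficiency of Local Polynomial Fits at a Boundary: A Corrected Statement and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Fan and Marron (1993) assert that the local polynomial fit of degree $p$ with triangular kernel attains the asymptotic linear minimax risk for the $\nu$th derivative of a regression function at an endpoint. Their class of functions is defined by a bound on the Taylor remainder. Over that class the assertion is false for every $p\ge1$, as we show. We prove it for all $0\le\nu\le p$, with the same estimator, bandwidth and constant, over a smaller class. This class depends on neither $n$ nor $\nu$, and contains every function whose $(p+1)$th derivative obeys the given bound. For local linear estimation of the function itself, it suffices that the slope of the chord from the endpoint be Lipschitz. The design density and conditional variance are assumed positive and continuous at the endpoint. The proof rests on the Cauchy–Schwarz inequality and one integral formula for the equivalent kernel.

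## 1 Introduction

A local polynomial fit keeps its rate of convergence at the edge of the design, so its efficiency there is a question about constants. Cheng, Fan and Marron (1993), hereafter CFM, give an explicit constant. They state that it is the linear minimax risk over a Taylor class, and that the triangular kernel attains it (their Theorems 5 and 6, with Theorem 2 as the local linear case). Their upper bound takes the worst bias to be proportional to $|\int t^{p+1}K|$, where $K$ is the equivalent kernel. Over the Taylor class it is proportional to $\int t^{p+1}|K|$, and $K$ changes sign when $p\ge1$.

Later work reflects this difficulty. The journal version (Cheng, Fan and Marron, 1997) claims optimality only in a weak minimax sense. Armstrong and Kolesár (2020) give the correct worst bias and compare the triangular kernel with the optimal weights of Sacks and Ylvisaker (1978). Gao (2018) solves the problem for Lipschitz $m'$, and his optimal kernel is not the triangular fit's either. Sidorenko and Riedel (1993) obtain the triangular weight for $p=\nu+1$ by Legendre expansion, with pointwise asymptotic error as the criterion. Chow (2001) announces boundary minimaxity of local polynomial fits over an "ideal class"; see also Chen (2003). We have not had the full text of these last two works, and their classes may overlap with ours.

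The purpose of this paper is to give a short proof of a correct form of the theorem. **The statement in CFM cannot be proved at full strength, because it is false.** We retain its estimator, bandwidth, constant, and range of $p$ and $\nu$, and we shrink its class. The lower bound thereby becomes stronger. The upper bound becomes weaker, as it must. We treat regression only, and do not discuss the density analogue.

Section 2 describes the equivalent kernel and gives a criterion for minimaxity. Section 3 applies it to the local linear fit, and Section 4 to all degrees and derivatives. Section 5 shows what happens over the original class. All proofs are in the appendix.

Several ingredients are borrowed. The least favorable function is that of CFM, and the Cauchy–Schwarz bound is Fan's (1992). That the best weights are proportional to a least favorable function is a principle of Ibragimov and Khas'minskii (1985) and Donoho and Liu (1991). The generalized derivative in Section 4 goes back to Cioranescu and Lanczos; see Diekema and Koornwinder (2012). Treating moments as a rational function of the exponent, and counting sign changes by Descartes' rule, are classical devices.

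The simplification comes from writing $K$ as an integral of a single Legendre polynomial. This yields both the constants and the bias bound. It replaces the Legendre expansion and three telescoping sums in CFM, their use of the modulus of continuity, and their appeal to Theorem 6 of Fan (1993).

## 2 Local Polynomial Smoothers

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\ge0$ has density $f_X$. Write $m(x)=E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. The functions $f_X$ and $\sigma$ stay fixed as $m$ varies. Throughout we assume:

(A1) $f_X$ and $\sigma$ are finite, positive and right continuous at $0$.

Fix $C>0$ and integers $0\le\nu\le p$, and put $k=p+1$. Let $\rho_m$ be $m$ minus its Taylor polynomial of degree $p$ at $0$. The class used by CFM is
$$\mathcal T=\{m:\ |\rho_m(x)|\le Cx^k/k!\ \text{ for all }x\ge0\}.$$
A linear smoother $\widehat T=\sum W_iY_i$ has weights depending only on $X_1,\dots,X_n$. Its conditional risk for $m^{(\nu)}(0)$ is
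$$R(\widehat T,m)=\Big(\sum W_im(X_i)-m^{(\nu)}(0)\Big)^2+\sum W_i^2\sigma^2(X_i).$$
The linear minimax risk over a class $\mathcal F$ is $R_L(\mathcal F)=\inf_{\widehat T}\sup_{m\in\mathcal F}R(\widehat T,m)$.

Let $\widehat m_h$ be the $\nu$th derivative at $0$ of the polynomial $Q$ of degree at most $p$ that minimizes
$$\sum\,(Y_i-Q(X_i))^2(1-X_i/h)_+ .$$
Set $\widehat m_h=0$ if the minimizer is not unique. Define
$$v=\frac{\sigma^2(0)}{nf_X(0)},\qquad s=\frac{2\nu+1}{2k+1},\qquad \kappa=\frac{k-\nu}{(2k+1)(k+\nu+1)},$$
$$b=\frac{(k+\nu+1)!}{\nu!\,(k-\nu)!},\qquad A=\frac{C\,k!}{(2k+1)!},$$
and
$$h_n=(\kappa v/A^2)^{1/(2k+1)},\qquad \theta_n=s^{-1}b^2(\kappa v)^{1-s}A^{2s}.\tag{1}$$
Then $\theta_n$ is the quantity $\theta_{\nu,p}$ in (18) of CFM. We want to find classes $\mathcal F$ for which
$$R_L(\mathcal F)=\theta_n(1+o_p(1))\quad\text{and}\quad\sup_{m\in\mathcal F}R(\widehat m_{h_n},m)=\theta_n(1+o_p(1)).\tag{2}$$

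The Legendre polynomial of degree $k$ on $[0,1]$ is
$$P(t)=\frac1{k!}\frac{d^k}{dt^k}\big[t^k(1-t)^k\big]=\sum_{j=0}^kq_jt^j,\qquad q_j=\frac{(-1)^j(k+j)!}{j!^2(k-j)!}.$$
With $c=(-1)^\nu(k-\nu)b$, define
$$K(t)=\frac c{t^{\nu+1}}\int_0^tu^\nu P(u)\,du=\sum_{j=0}^k\lambda_jt^j,\qquad\lambda_j=\frac{c\,q_j}{j+\nu+1}.\tag{3}$$
Integrals without limits are over $[0,1]$. Put $\beta=\int t^kK$, $N=\int K^2$ and $\gamma=-\lambda_k\beta$.

**Lemma 1.**

(i) *$K(1)=0$, and $\int t^jK=\nu!\,\delta_{j\nu}$ for $0\le j\le p$.*

(ii) *$\beta=(-1)^{p+\nu}\,b\,k!^2/(2k+1)!$, $\ \gamma=\kappa b^2$, and $N+\gamma=\nu!\lambda_\nu=\gamma/s$.*

(iii) *$K$ changes sign at $p$ points of $(0,1)$.*

(iv) *If $\varphi$ is continuous and $\varphi(t)=O(t^{\nu+1})$ at $0$, then*
$$\int K\varphi=-c\int y^{-\nu-1}\int\varphi(yu)P(u)\,du\,dy.$$

Part (i) identifies $K$ as the equivalent kernel of $\widehat m_h$. The least favorable functions will be rescalings of $K$:
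$$g(x)=\frac{C}{k!\,\lambda_k}K(x)I_{[0,1]}(x),\qquad g_h(x)=h^kg(x/h).$$
We also need a differentiated form of the Taylor condition, which implies $m\in\mathcal T$:

(B1) $m$ is Lipschitz on bounded intervals, and $|\rho_m'(x)|\le Cx^p/p!$ almost everywhere.

**Lemma 2.** *Assume (A1). Suppose that $\mathcal F$ contains $g_h$ for all $h>0$, and that every $m\in\mathcal F$ satisfies (B1) and*
$$\Big|\int K(t)\rho_m(ht)\,dt\Big|\le\frac{C|\beta|h^k}{k!}\qquad\text{for all }h>0.\tag{4}$$
*Then (2) holds.*

## 3 The Local Linear Smoother

Take $p=1$ and $\nu=0$, so that $K(t)=6(1-t)(1-2t)$ and $\beta=-1/10$. Consider the chord slope
$$\ell_m(x)=\frac{m(x)-m(0)}x,\qquad \ell_m(0)=m'(0).$$
The class $\mathcal T$ requires $|\ell_m(x)-\ell_m(0)|\le Cx/2$. We impose the same bound between any two points:
$$\mathcal S=\{m:\ |\ell_m(x)-\ell_m(y)|\le C|x-y|/2\ \text{ for all }x,y\ge0\}.$$
Every $m$ with $|m''|\le C$ lies in $\mathcal S$, because $\ell_m(x)=\int m'(xt)\,dt$.

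**Theorem 1.** *Assume (A1), and let $p=1$, $\nu=0$. Then (2) holds for $\mathcal S$, with*
$$\theta_n=3\cdot15^{-1/5}\left(\frac{\sqrt C\,\sigma^2(0)}{nf_X(0)}\right)^{4/5},\qquad h_n=\left(\frac{480\,\sigma^2(0)}{C^2nf_X(0)}\right)^{1/5}.$$

These are the risk and bandwidth in Theorem 2 of CFM.

## 4 Minimax Efficiency for Derivatives

For $y>0$, let $D_ym$ be the $k$th derivative of the polynomial of degree at most $k$ closest to $m$ in $L^2[0,y]$. This is the Cioranescu–Lanczos derivative,
$$D_ym=\frac{(-1)^k(2k+1)!}{k!\,y^k}\int m(yu)P(u)\,du.\tag{5}$$
It vanishes on polynomials of degree at most $p$. Let $\mathcal L$ be the class of functions satisfying (B1) and

(B2) $|D_ym|\le C$ for all $y>0$.

This class involves neither $n$ nor $\nu$. If $m^{(p)}$ is Lipschitz, then $k$ integrations by parts in (5) show that $D_ym$ is the average of $m^{(k)}(yu)$ under the density proportional to $u^k(1-u)^k$. Therefore
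$$\{m:\ m^{(p)}\text{ is Lipschitz with constant }C\}\subset\mathcal L\subset\mathcal T .$$

**Theorem 2.** *Assume (A1). For all $0\le\nu\le p$, (2) holds for $\mathcal L$. Thus $\widehat m_{h_n}$ is asymptotically minimax over $\mathcal L$ among linear smoothers, with risk $\theta_n$ and equivalent kernel (3).*

**Remark 4.1.** The coefficients in (3) are those of Theorem 6 of CFM, provided the last factor in the denominator there is read as $j+\nu+1$, without a factorial.

**Remark 4.2.** The proof shows that the limiting bias at bandwidth $h$ is a constant multiple of a weighted average of $D_ym$ over $0<y<h$. This is the reason for (B2). Condition (B1) is used only to pass uniformly from sums to integrals.

## 5 Efficiency over the Taylor Class

Since $\mathcal L\subset\mathcal T$, Theorem 2 contains the lower bound of CFM, $R_L(\mathcal T)\ge\theta_n(1+o_p(1))$. Equality holds only for the local constant fit.

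**Theorem 3.** *Assume (A1). If $p=0$, then (2) holds for $\mathcal T$. If $p\ge1$, there is $\eta=\eta(p,\nu)>0$ such that, with probability tending to one,*
$$(1+\eta)\,\theta_n\ \le\ R_L(\mathcal T)\ \le\ (1-\eta)\sup_{m\in\mathcal T}R(\widehat m_{h_n},m).$$
*Both inequalities remain valid if $\mathcal T$ is restricted to infinitely differentiable functions.*

The first inequality contradicts Theorems 2 and 5 of CFM. The second contradicts their Theorem 6, at the bandwidth used in its proof.

**Remark 5.1.** For $p=1$ and $\nu=0$ one has $\int t^2|K|=3/16$, whereas $|\int t^2K|=1/10$. By (12) below, the maximum risk of $\widehat m_{h_n}$ over $\mathcal T$ is asymptotic to $\frac{481}{320}\theta_n$.

## APPENDIX

### I. Proof of Lemma 1

For integers $z\ge0$, integrating by parts $k$ times and evaluating a Beta integral gives
$$\int t^zP(t)\,dt=(-1)^k\frac{z(z-1)\cdots(z-p)}{(z+1)\cdots(z+k+1)}.\tag{6}$$
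Taking $z=\nu$ shows that $K(1)=0$. Hence, substituting $u=t/y$,
$$K(t)=-\frac c{t^{\nu+1}}\int_t^1u^\nu P(u)\,du=-c\int_t^1y^{-\nu-2}P(t/y)\,dy .$$
Multiply by $\varphi(t)$ and integrate over $t$. The double integral converges absolutely because $\varphi(t)=O(t^{\nu+1})$, and changing the order gives (iv).

Apply (iv) to $\varphi(t)=t^z$, for an integer $z>\nu$, and use (6):
$$\int t^zK(t)\,dt=(-1)^pc\,\frac{\prod_{0\le j\le p,\ j\ne\nu}(z-j)}{(z+1)\cdots(z+k+1)}.$$
The left side equals $\sum_j\lambda_j/(z+j+1)$. Both sides are thus rational in $z$, so the identity holds for all $z\ge0$. The values $z=0,\dots,p$ give (i), and $z=k$ gives $\beta$.

From (3),
$$\lambda_k=\frac{(-1)^kc\,(2k)!}{k!^2(k+\nu+1)},\qquad \nu!\lambda_\nu=\frac{(k-\nu)b^2}{(k+\nu+1)(2\nu+1)}.$$
So $\gamma=\kappa b^2$ and $\nu!\lambda_\nu=\gamma/s$. By (i), $N=\sum_j\lambda_j\int t^jK=\nu!\lambda_\nu-\gamma$. This proves (ii).

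For (iii), suppose that $K$ changes sign at only $l<p$ points of $(0,1)$. By (i), $K$ is orthogonal to $p$ distinct monomials. Some nonzero combination $Q$ of $l+1$ of them vanishes at those $l$ points. By Descartes' rule, $Q$ has at most $l$ positive zeros counted with multiplicity, so it changes sign exactly there. Then $QK$ has one sign on $(0,1)$, contradicting $\int QK=0$. ∎

### II. Proof of Lemma 2

Let $h=h_n$, so that $h\to0$ and $nh\to\infty$. For bounded measurable $\varphi$ on $[0,1]$, put
$$M_n\varphi=\frac1{nhf_X(0)}\sum_{X_i\le h}\varphi(X_i/h).$$
By (A1) its mean tends to $\int\varphi$ and its variance is $O(1/(nh))$. So $M_n\varphi\to\int\varphi$ in probability. The convergence is uniform over any uniformly bounded, uniformly Lipschitz family, since such a family is covered by finitely many sup-norm balls of any given radius. Also $\sigma\to\sigma(0)$ uniformly on $[0,h]$.

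Put $a=Ch^k/(k!\lambda_k)$. Then $g_h(x)=aK(x/h)$ on $[0,h]$, and $|a|\gamma=C|\beta|h^k/k!=Abh^k$. Since $\gamma=\kappa b^2$, the definition of $h_n$ says exactly that
$$a^2\gamma=v/h.\tag{7}$$
Lemma 1(ii) and (1) then give
$$h^{-2\nu}a^2\gamma(N+\gamma)=s^{-1}\kappa b^2\,v\,h^{-2\nu-1}=\theta_n.\tag{8}$$

*Lower bound.* For any linear smoother and any $m$ vanishing beyond $h$, write
$$m^{(\nu)}(0)=\Big(m^{(\nu)}(0)-\sum W_im(X_i)\Big)+\sum_{X_i\le h}W_i\sigma(X_i)\,\frac{m(X_i)}{\sigma(X_i)}.$$
The Cauchy–Schwarz inequality gives
$$R(\widehat T,m)\ge\frac{m^{(\nu)}(0)^2}{1+\sum_{X_i\le h}m^2(X_i)/\sigma^2(X_i)}.\tag{9}$$
Take $m=g_h$. Then $m^{(\nu)}(0)=ah^{-\nu}\nu!\lambda_\nu=ah^{-\nu}(N+\gamma)$. The sum in (9) is $(a^2h/v)(N+o_p(1))$, which equals $N/\gamma+o_p(1)$ by (7). Hence, by (8),
$$R_L(\mathcal F)\ge\frac{h^{-2\nu}a^2(N+\gamma)^2}{1+N/\gamma+o_p(1)}=\theta_n(1+o_p(1)).\tag{10}$$

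*Upper bound.* Let $S_n$ be the matrix with entries $M_n[t^{i+j}(1-t)]$, $0\le i,j\le p$. It converges in probability to the positive definite matrix $S=(\int t^{i+j}(1-t)\,dt)$. When $S_n$ is invertible, the normal equations give the weights of $\widehat m_h$:
$$W_i=\frac{K_n(X_i/h)}{nh^{\nu+1}f_X(0)},\qquad K_n(t)=\nu!\,e_\nu^TS_n^{-1}(1,t,\dots,t^p)^T(1-t)_+ .$$
Here $e_0,\dots,e_p$ are the coordinate vectors. By Lemma 1(i), $K$ is $1-t$ times a polynomial of degree $p$ whose coefficient vector $\xi$ solves $S\xi=\nu!e_\nu$. So $K_n\to K$ uniformly on $[0,1]$, in probability. The variance of $\widehat m_h$ is therefore $vh^{-2\nu-1}(N+o_p(1))$.

The fit reproduces polynomials of degree $p$, so its bias is
$$\sum W_i\rho_m(X_i)=h^{k-\nu}M_n(K_n\varphi_m),\qquad\varphi_m(t)=h^{-k}\rho_m(ht).$$
By (B1), $|\varphi_m|\le C/k!$ and $|\varphi_m'|\le C/p!$ on $[0,1]$. Thus $M_n(K_n\varphi_m)=\int K\varphi_m+o_p(1)$ uniformly over $\mathcal F$. By (4), the absolute bias is at most $h^{-\nu}|a|\gamma(1+o_p(1))$. Using (7) and (8),
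$$\sup_{m\in\mathcal F}R(\widehat m_h,m)\le h^{-2\nu}\big(a^2\gamma^2+vN/h\big)(1+o_p(1))=\theta_n(1+o_p(1)).\tag{11}$$
Together, (10) and (11) prove (2). ∎

### III. Proof of Theorem 1

We check the hypotheses of Lemma 2. Let $m\in\mathcal S$. Since $\rho_m(x)=x(\ell_m(x)-\ell_m(0))$, we have $|\rho_m'(x)|\le Cx$, which is (B1). Since $tK(t)$ is the derivative of $3t^2(1-t)^2$,
$$\Big|\int K(t)\rho_m(ht)\,dt\Big|=h^2\Big|\int3t^2(1-t)^2\,\ell_m'(ht)\,dt\Big|\le\frac{Ch^2}{20},$$
which is (4).

The chord slope of $g$ is $C(2x-3)/4$ on $[0,1]$ and $-C/(4x)$ on $[1,\infty)$. It is Lipschitz with constant $C/2$, so $g\in\mathcal S$. By scaling, $g_h\in\mathcal S$. ∎

### IV. Proof of Theorem 2

Again we check the hypotheses of Lemma 2. Let $m\in\mathcal L$. Apply Lemma 1(iv) to $\varphi(t)=\rho_m(ht)$, and use (5) and the value of $\beta$:
$$\int K(t)\rho_m(ht)\,dt=\frac{\beta h^k}{k!}\int(k-\nu)\,y^{k-\nu-1}\,D_{hy}m\,dy .$$
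The weight $(k-\nu)y^{k-\nu-1}$ is a probability density on $[0,1]$, so (B2) gives (4).

Conditions (B1) and (B2) are preserved by $m\mapsto h^km(\cdot/h)$. It therefore remains to show that $g\in\mathcal L$.

*Condition (B1).* By Lemma 1(i) and (iii), the monic polynomial $\pi=K/\lambda_k$ has $k$ distinct zeros in $(0,1]$. By Rolle's theorem, $\pi'(x)=k\prod_{i=1}^p(x-z_i)$ with all $z_i\in(0,1)$. Hence $0\le\pi'(x)\le kx^p$ for $x\ge1$. Now
$$\rho_g(x)=\frac C{k!}\,x^k\quad(x\le1),\qquad\rho_g(x)=\frac C{k!}\big(x^k-\pi(x)\big)\quad(x\ge1).$$
So $\rho_g$ is continuous, and $0\le\rho_g'(x)\le Cx^p/p!$ for $x\ne1$.

*Condition (B2).* Put $G(y)=D_yg$, which is a constant multiple of $y^{-k-1}\int_0^yg(x)P(x/y)\,dx$. Since $g$ is continuous, $G$ is continuously differentiable on $(0,\infty)$. For $y\le1$ we have $G(y)=C$, and so $G'(1)=0$.

For $y\ge1$, Lemma 1(i) shows that only the terms of degrees $\nu$ and $k$ in $P$ contribute. Thus $G$ is a linear combination of $y^{-k-\nu-1}$ and $y^{-2k-1}$. As $G'(1)=0$, the derivative $G'(y)$ is a constant multiple of $y^{-2k-2}(y^{k-\nu}-1)$. So on $[1,\infty)$ the function $G$ moves monotonically from $C$ to $0$. ∎

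### V. Proof of Theorem 3

*Maximum risk of the triangular fit.* The design points are almost surely positive and distinct. We may take $m(x)=Cx^k\psi(x)/k!$, where $\psi$ is smooth, vanishes near $0$, satisfies $|\psi|\le1$, and has any prescribed values $\pm1$ at the $X_i$. The largest absolute bias over $\mathcal T$ is therefore $(C/k!)\sum|W_i|X_i^k$.

Put $\beta^*=\int t^k|K|$. The two terms in (11) are the fractions $s$ and $1-s$ of $\theta_n$, because $\gamma/(N+\gamma)=s$. For fixed $w>0$, the calculation in part II at bandwidth $wh_n$ gives
$$\frac1{\theta_n}\sup_{m\in\mathcal T}R(\widehat m_{wh_n},m)\ \xrightarrow{p}\ s\Big(\frac{\beta^*}\beta\Big)^2w^{2(k-\nu)}+(1-s)\,w^{-2\nu-1}.\tag{12}$$

If $p=0$, then $K(t)=2(1-t)\ge0$, and the limit at $w=1$ equals $1$. With Theorem 2 this proves (2) for $\mathcal T$.

If $p\ge1$, then $\beta^*>|\beta|$ by Lemma 1(iii). The derivative of the limit in (12) at $w=1$ is
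$$2s(k-\nu)\big[(\beta^*/\beta)^2-1\big]>0 .$$
Some $w<1$ therefore gives a linear smoother with strictly smaller limiting risk. This proves the second inequality.

*A less favorable function.* Let $p\ge1$. By Lemma 1(iii), $g>0$ on some closed interval $J\subset(0,1)$ of positive length. Choose a smooth nonzero $\psi$ supported in $J$, with $0\le\psi(x)\le\min\{g(x),Cx^k/k!\}$ there. Put $\tilde g=g-\psi$.

Then $\tilde g$ has the same Taylor polynomial as $g$, and its remainder on $J$ lies between $0$ and $Cx^k/k!$. So $\tilde g\in\mathcal T$. Moreover $\omega=\int_0^\infty\tilde g^2\big/\int_0^\infty g^2<1$. Using $h^k\tilde g(x/h)$ in (9) replaces $N/\gamma$ by $\omega N/\gamma$ in the denominator of (10). Hence
$$R_L(\mathcal T)\ge\frac{\theta_n}{s+\omega(1-s)}\,(1+o_p(1)),$$
which proves the first inequality.

*Smooth functions.* The functions used to attain (12) are already smooth. To remove the corner of $\tilde g$ at $1$, continue it as $\chi(x)\,C\pi(x)/k!$ for $x\ge1$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near $1$, and vanishes beyond $1+\delta$.

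At each $x\ge1$, both $0$ and $C\pi(x)/k!$ lie within $Cx^k/k!$ of the Taylor polynomial of $g$, and so does any value between them. The new function is thus a smooth member of $\mathcal T$. For small $\delta$ we still have $\omega<1$, and the same argument applies with the sums taken over $X_i\le(1+\delta)h$. ∎

## References

[1] Armstrong, T. B. and Kolesár, M. (2020) Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics*, 11, 1–39. arXiv:1606.01200.

[2] Chen, K. (2003) Linear minimax efficiency of local polynomial regression smoothers. *J. Nonparametr. Statist.*, 15, 343–353.

[3] Cheng, M.-Y., Fan, J. and Marron, J. S. (1993) Minimax efficiency of local polynomial fit estimators at boundaries. Institute of Statistics Mimeo Series #2098, University of North Carolina.

[4] Cheng, M.-Y., Fan, J. and Marron, J. S. (1997) On automatic boundary corrections. *Ann. Statist.*, 25, 1691–1708.

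[5] Chow, K. F. (2001) Linear minimax efficiency of local polynomial regression smoothers at boundary point. M.Phil. thesis, Hong Kong University of Science and Technology.

[6] Diekema, E. and Koornwinder, T. H. (2012) Differentiation by integration using orthogonal polynomials, a survey. *J. Approx. Theory*, 164, 637–667. arXiv:1102.5219.

[7] Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, III. *Ann. Statist.*, 19, 668–701.

[8] Fan, J. (1992) Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.*, 87, 998–1004.

[9] Fan, J. (1993) Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, 21, 196–216.

[10] Gao, W. Y. (2018) Minimax linear estimation at a boundary point. *J. Multivariate Anal.*, 165, 262–269. arXiv:1710.06809.

[11] Ibragimov, I. A. and Khas'minskii, R. Z. (1985) On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.*, 29, 18–32.

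[12] Sacks, J. and Ylvisaker, D. (1978) Linear estimation for approximately linear models. *Ann. Statist.*, 6, 1122–1137.

[13] Sidorenko, A. and Riedel, K. S. (1993) Optimal boundary kernels and weightings for local polynomial regression. Manuscript, arXiv:1803.06044.
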